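# MINIMAX BIAS IN ESTIMATING GENERALIZATION ERROR: RANDOM INPUTS ARE AS HARD AS FIXED INPUTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The generalization error of a classifier trained on all $n$ labeled observations has, in general, no unbiased estimator. This article determines how nearly unbiased an estimator can be, for an arbitrary classifier and distribution, when $u$ unlabeled inputs are also observed. For two classes and independent sampling, the minimax bias is $1/2$ when $u\le1$ and is asymptotic to $\sqrt{\pi/(8n)}$ when $u=2$. For every fixed $u$ it has exact order $n^{-(u-1)/2}$. The same values hold for a fixed pool of inputs chosen by an adversary, so independent sampling does not help in the worst case. The upper bounds are attained by a signed data perturbation. The lower bounds, which are the main results, use signed mixtures that imitate a fixed pool at bounded cost. For three or more classes, no fixed $u$ gives a polynomial rate, even under independent sampling.

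*Key words and phrases:* Data perturbation, exchangeable arrays, minimax bias, signed mixtures, unlabeled data.

## 1. Introduction

The expected generalization error (GE) of a classifier involves $n+1$ labeled observations: $n$ for training and one for testing. An estimator has only $n$, so by the argument of Halmos (1946) it cannot in general be unbiased. The topic of this article is the size of the unavoidable bias, and whether it depends on the inputs being random or fixed.

Wang and Shen (2006) noted that exact unbiasedness is impossible, and sought approximately unbiased estimators by perturbing the data. They distinguished fixed from random inputs, and reduced the multicategory case to the binary one. Their theory assumes consistent estimates of the class probabilities. We make no such assumption. Instead, we measure knowledge of the inputs by the number $u$ of additional unlabeled ones.

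Assumption-free results so far concern other criteria or small sample spaces. Gastpar et al. (2024) and Feldman et al. (2026a) constructed rules whose realized error cannot be estimated. Luo and Barber (2024) bounded the power of black-box tests for the expected error. On a sample space with $d$ points, sample amplification (Axelrod et al. (2020)) yields bias at most $\sqrt d/n$; see Feldman et al. (2026b), who also control the mean squared error. This is uninformative once $d\ge n^2$.

For fixed inputs, the dual of our problem concerns distributions with equal $n$-dimensional marginals, as in Bogdanov et al. (2016). Williamson (2022) determined how far apart the $(n+1)$-dimensional marginals can be for symmetric binary distributions, up to polynomial factors. For fixed $u$, those factors are the whole question.

Lower bounds for random inputs are harder, because independence is a strong constraint. A shuffled pool is a signed mixture of independent samples (Kerns and Székely (2006); Janson, Konstantopoulos and Yuan (2016)), but the mixture may need exponentially large norm. Indeed, a classifier that is least favorable for fixed inputs admits exponentially small bias for random ones (Section 4). We show that the two worst cases nevertheless have the same order for every fixed $u$, and the same leading constant for $u=2$.

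Section 2 sets up the two designs and constructs the estimator. Section 3 states the minimax results. Section 4 gives an example, and Section 5 a discussion. Proofs are in the Appendix.

## 2. Estimating Generalization Error

A rule $\phi$ is a Borel map that takes $n$ labeled points, in any order, and an input, and returns one of $k$ labels. The trained classifier is $\hat\phi$. Inputs lie in a Euclidean space. Throughout,
$$m=n+1,\qquad N=n+u,\qquad r=u-1,\qquad K=\binom Nm=\binom{n+u}{u-1},$$
and $[N]=\{1,\dots,N\}$.

In the *random design*, $(X_i,Y_i)_{i=1}^N$ are independent with law $P$, and $GE(\hat\phi)=P(Y\ne\hat\phi(X))$ for a new pair $(X,Y)$. An estimator $\hat G$ knows the rule and sees $X_1,\dots,X_N$ and $Y_1,\dots,Y_n$. It need only be integrable under every $P$. The minimax bias is
$$b_k^R(n,u)=\sup_\phi\ \inf_{\hat G}\ \sup_P\ \big|E\hat G-E\,GE(\hat\phi)\big|. \tag{1}$$

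In the *fixed design*, $u\ge1$ and a pool $(x_i,y_i)_{i=1}^N$ is arbitrary. The labels of a uniformly random $n$-subset $A$ are revealed and used for training, and GE is the error rate on the other $u$ points. (Wang and Shen test at the training inputs instead.) Define $b_k^F(n,u)$ by (1), with pools in place of $P$ and expectations over $A$.

### 2.1. Motivation: Fixed inputs

Fix the inputs of a pool. For an $m$-subset $S$, let $h_S\in[0,1]$ be the leave-one-out error of $\phi$ within $S$. As a function of the labels, the expected GE is
$$\theta(y)=K^{-1}\sum_{|S|=m}h_S(y).$$
The expectations of estimators are exactly the members of $\mathcal P_n$, the span of the functions that depend on at most $n$ labels. Linear programming duality gives the following, where $\|\nu\|$ is the total variation norm (one for a probability).

**Lemma 1.** *For given inputs, the least possible maximal bias is*
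$$\min_{q\in\mathcal P_n}\|\theta-q\|_\infty=\max\Big\{\sum_y\nu(y)\theta(y):\ \|\nu\|\le1,\ \text{all $n$-dimensional marginals of $\nu$ vanish}\Big\}.$$

Only finitely many functions $\theta$ can occur, so an optimal estimator can be chosen measurably in the inputs. Shuffling a random sample and conditioning on the resulting pool then shows that
$$b_k^R(n,u)\le b_k^F(n,u). \tag{2}$$

### 2.2. Estimation

Let the labels be $\pm1$, and write $y^B=\prod_{i\in B}y_i$. Any $q\in\mathcal P_n$ has an unbiased estimator based on the label perturbation of Wang and Shen, with a random size and a sign.

Draw $\tau\sim\mathrm{Beta}(u,1)$. For $i\in A$, let $Y_i^*$ be $y_i$ with probability $1-\tau$, and a fair sign otherwise. For $i\notin A$, let $Y_i^*$ be a fair sign. These choices are independent given $\tau$. Set
$$\hat G=\binom Nu\,E^*\Big(q(Y^*)\prod_{i\in A}Y_i^*y_i\Big). \tag{3}$$
If $q=y^B$, the expectation in (3) is zero unless $B\subset A$. In that case it is $y^BE(1-\tau)^{n-|B|}=y^B/\binom{N-|B|}u$. Since $P(B\subset A)=\binom{N-|B|}u/\binom Nu$, we have $E\hat G=q(y)$.

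The minimizer in Lemma 1 is the best choice of $q$. For $u=2$ there is also a closed form. Let $a_j\in[-1/2,1/2]$ be the coefficient of $y^{[N]\setminus j}$ in $h_{[N]\setminus j}$, and subtract a Riesz product:
$$q(y)=\theta(y)-\frac{y^{[N]}}{2\sqrt N}\,\mathrm{Im}\prod_{j=1}^N\Big(1+\frac{2\sqrt{-1}\,a_jy_j}{\sqrt N}\Big). \tag{4}$$
The linear terms of the product cancel the terms of degree $m$ in $\theta$. The other odd terms contribute degree at most $N-3$. Hence $q\in\mathcal P_n$, and the bias is at most $\sqrt{e/(4N)}$.

## 3. Theory

Let $\mu_N=E|\varepsilon_1+\dots+\varepsilon_N|\sim\sqrt{2N/\pi}$, where the $\varepsilon_i$ are independent fair signs. We begin with the fixed design.

**Theorem 1.** *For all $n,u\ge1$, $b_2^F(n,u)\le\frac12e^{u-1}K^{-1/2}$. Moreover, $b_2^F(n,2)=1/(2\mu_N)$.*

The main result says that no estimator can exploit independence to do better, however large its variance.

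**Theorem 2.**

(a) *For all $n$, $b_2^R(n,0)=b_2^R(n,1)=b_2^F(n,1)=1/2$.*

(b) *As $n\to\infty$,*
$$b_2^R(n,2)\sim b_2^F(n,2)\sim\sqrt{\frac{\pi}{8n}}.$$

(c) *There is a universal $c>0$ such that, for $2\le u\le n^{1/4}$,*
$$c^u\binom{n+u}{u-1}^{-1/2}\le b_2^R(n,u)\le b_2^F(n,u)\le e^u\binom{n+u}{u-1}^{-1/2}.$$

Thus the first unlabeled input is worthless, and each later one divides the bias by a factor of order $\sqrt n$. For $a>0$, the least fixed $u$ giving bias $O(n^{-a})$ is $\lceil2a\rceil+1$.

Wang and Shen's Lemma 1 writes a multicategory GE as half a sum of binary errors. One might expect the rates above to carry over. They do not, because each binary component is still trained on multicategory labels.

**Theorem 3.** *For each $u\ge2$ there is $c_u>0$ such that, for $k\ge3$ and all large $n$,*
$$b_k^R(n,u)\ge c_u(\log n)^{-u-2}.$$
*On the other hand, $b_3^R(n,u)\le b_3^F(n,u)\le e^{-\min(n,u)/100}$ for all $n,u\ge1$.*

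With three classes, polynomially small bias therefore requires $u\to\infty$, and $u$ of order $\log n$ suffices.

## 4. Numerical Example

Consider the rule that predicts the product of its training labels. For fixed inputs and $u=2$ it is least favorable, as the proof of Theorem 1 shows. For random inputs its expected GE is $(1-(EY)^{n+1})/2$. Polynomials of degree $n$ in $EY$ can be estimated without bias, so Chebyshev approximation gives bias at most $2^{-n-1}$.

Table 1. Bias for the product rule with $u=2$, computed from the formulas.

| $n$ | Fixed, optimal | Fixed, bound for (4) | Random, at most |
|---|---|---|---|
| 8 | 0.203 | 0.261 | $2^{-9}$ |
| 98 | 0.063 | 0.082 | $2^{-99}$ |
| 998 | 0.020 | 0.026 | $2^{-999}$ |

Theorem 2(b) shows that this gap between the designs is misleading. Other rules have, under independent sampling, asymptotically the bias in the second column.

## 5. Summary and Discussions

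For two classes and fixed $u$, the minimax bias has the same order under random and fixed inputs, and data perturbation attains it.

The results concern bias only. The estimator (3) can be highly variable and expensive, and the least favorable rules are artificial. Variability can be limited by freezing all but $s$ training points and applying (3) to the rest. For fixed $u$, the bias is then $O(s^{-(u-1)/2})$ and the estimator is bounded by $O(s^u)$, whatever $n$ is. This is useful when estimates from many independent studies are averaged, since averaging removes variance but not bias.

Three questions remain open. We do not know whether $b_2^R/b_2^F\to1$ for $u\ge3$. We do not know whether $b_3^R(n,u)\to0$ for fixed $u\ge2$. For $k\ge4$ we have no vanishing upper bound.

## Appendix

**Proof of Theorem 1.** A signed measure with vanishing $n$-dimensional marginals has the form $\nu(y)=2^{-N}y^{[N]}g(y)$, where $g$ is a polynomial of degree at most $r$. Its norm is $\|g\|_1$, computed under the uniform law. Let $a_S\in[-1/2,1/2]$ be the coefficient of $y^S$ in $h_S$. Then
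$$\sum_y\nu(y)\theta(y)=K^{-1}\sum_Sa_S\,\hat g([N]\setminus S)\le\tfrac12K^{-1/2}\|g\|_2.$$
Polynomials of degree at most $r$ on the cube satisfy $\|g\|_2\le e^r\|g\|_1$ (O'Donnell (2014, Theorem 9.22)). This proves the first claim.

If $u=2$, then $g=c_0+\sum c_iy_i$, and the left side is at most $(2N)^{-1}\sum|c_i|$. By symmetry and convexity, $\|g\|_1\ge\mu_NN^{-1}\sum|c_i|$. Equality holds for the product rule, for which $h_S=(1-y^S)/2$, with $g=-\sum y_i/\mu_N$. ∎

The lower bounds need some notation. Fix $L\ge N$. From now on, $S$ and $T$ denote subsets of $[L]$ of sizes $m$ and $N$. Let $\Omega$ be the space of arrays $H=(H_S)$ with entries in a Euclidean space. For $U\subset[L]$, let $\pi_U$ set to zero the entries with $S\not\subset U$. It acts on measures by push-forward and commutes with convolution.

A *local family* consists of finite signed measures $\mathcal E_T$ on $\pi_T\Omega$ with $\pi_{T'}\mathcal E_T=\pi_T\mathcal E_{T'}$ for all $T,T'$. For $V\subset T$, the measure $\mathcal E_V=\pi_V\mathcal E_T$ then does not depend on $T$. The *cost* of the family is the infimum of $\|\nu\|$ over signed measures $\nu$ on $\Omega$ with $\pi_T\nu=\mathcal E_T$ for all $T$. Cost is subadditive.

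**Lemma 2.** *For each labeling $y$ of $[L]$, let $\mathcal E^y$ be a local family of cost at most $M$. Suppose that*
$$\sum_{y:\ y|_A=a}\mathcal E_T^y=0\quad\text{for all $T$, all $A\subset T$ with $|A|=n$, and all $a$.} \tag{5}$$
*Let $\psi_{S,i}$ be a prediction of $y_i$ from $H_S$ and $y|_{S\setminus i}$. Let $\epsilon$ be the absolute value of the average of $\int I(\psi_{S,i}=y_i)\,d\mathcal E_S^y$ over $y$, $S$ and $i\in S$. Then*
$$b_k^R(n,u)\ge\Big(1-\frac{m^2}{2L}\Big)\frac{\epsilon}{M}.$$

**Proof of Lemma 2.** We place $H$ in the inputs by additive secret sharing. Encode each $H_S$ in $\mathbb R/\mathbb Z$ by a Borel injection. Independently for each $S$, draw shares $(b_{i,S})_{i\in S}$ uniformly, subject to their sum being this code. Let $x_i=(i,(b_{i,S})_{S\ni i})$, embedded in the input space by a Borel injection. Let $P$ be uniform on $(x_i,y_i)_{i\in[L]}$.

If the indices of the training and test inputs are distinct and form $S$, the rule recovers $H_S$ and applies $\psi_{S,i}$, where $i$ is the test index. Otherwise it returns a fixed label.

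Take $M'>M$, and measures $\nu_y$ of norm at most $M'$ with marginals $\mathcal E^y_T$. Drawing $y$ uniformly, $H$ from $\nu_y$, and then the shares defines a signed prior $\Lambda$ on $P$, with $\|\Lambda\|\le M'$.

An estimator that is integrable under every $P$ is bounded, since otherwise a countable mixture of empirical distributions would give it infinite absolute mean. We may therefore interchange integrals.

Condition on the sampled indices. They lie in some $T$, and the labeled ones lie in some $n$-subset $A\subset T$. The visible shares of any $S\not\subset T$ are independent and uniform. Hence, given $(y,H)$, the law of the data depends only on $y|_A$ and $\pi_TH$. By (5), $\int E_P\hat G\,d\Lambda=0$.

The same argument applies to the test loss when the $m$ training and test indices are not distinct. They are distinct with probability at least $1-m^2/(2L)$. Since $\Lambda$ has total mass zero,
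$$\Big|\int E_P\,GE(\hat\phi)\,d\Lambda\Big|\ge\Big(1-\frac{m^2}{2L}\Big)\epsilon.$$
Dividing by $M'$ and letting $M'\downarrow M$ gives the result. ∎

In the binary case, (5) holds whenever $\mathcal E_T^y$ is a linear function of $(y^S)_{S\subset T}$. We then use $\psi_{S,i}=\mathrm{sign}(H_S)\,y^{S\setminus i}$, so that $\epsilon$ is half the average of $\int y^S\,\mathrm{sign}(H_S)\,d\mathcal E_S^y$.

The next lemma turns sufficiently accurate constructions into exact ones.

**Lemma 3.** *A local family of total mass zero has cost at most $(L+1)^{5r}\max_T\|\mathcal E_T\|$.*

**Proof of Lemma 3.** We have $\mathcal E_V=0$ for $|V|<m$. For $m\le|U|\le N$, put
$$\mathcal F_U=\sum_{V\subset U}(-1)^{|U\setminus V|}\mathcal E_V.$$
Then $\|\mathcal F_U\|\le a:=(L+1)^r\max_T\|\mathcal E_T\|$. Also, $\pi_T\mathcal F_U$ is $\mathcal F_U$ if $U\subset T$ and zero otherwise. By Möbius inversion, $\sum_U\pi_T\mathcal F_U=\mathcal E_T$. Since $\mathcal F_U$ has mass zero, we can write $\mathcal F_U=\frac a2(P_U^+-P_U^-)$ with probabilities $P_U^\pm$ on $\pi_U\Omega$.

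Color the sets $U$ greedily with $(L+1)^{4r}$ colors, so that distinct sets of one color have $|U\triangle U'|>4r$. Unless $|U\cap T|\ge m$, both $\pi_TP_U^\pm$ are the point mass at zero. If $|U\cap T|\ge m$, then $|U\triangle T|\le2r$, and this holds for at most one $U$ of each color.

For one color, let $Q^\pm$ be the convolution of its measures $P_U^\pm$. It follows that $\frac a2\pi_T(Q^+-Q^-)$ is the sum of $\pi_T\mathcal F_U$ over that color. Summing $\frac a2(Q^+-Q^-)$ over the colors gives the required measure. ∎

**Proof of Theorem 2(a).** The constant estimator $1/2$ gives the upper bounds. For $u=1$, let $\nu_y$ put mass $\pm1/2$ on the arrays $\pm(y^S)_S$. Lemma 2 applies with $M=1$ and $\epsilon=1/2$. Let $L\to\infty$, and use (2) and $b_2^R(n,0)\ge b_2^R(n,1)$. ∎

**Proof of Theorem 2(b).** By (2) and Theorem 1, only the lower bound is needed. Suppose first that $N=2h$.

Consider arrays $\eta$ of signs. Each $T$ contains $N$ sets $S$, so its marginal is a measure on $\{\pm1\}^N$. The cost of a permutation-invariant measure on $\{\pm1\}^N$ means the cost of the family equal to it for every $T$. None of the bounds below depends on $L$.

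Let $\delta_j$ be uniform on the vectors with $j$ plus signs. Call a measure *even* if it is invariant under negation. Passing all entries independently through a binary channel does not increase cost. Fix $0<\rho<1$, and let $\mathsf N$ be the channel with conditional mean $\rho\eta$.

*Step 1: An even permutation-invariant measure $\alpha$ has cost at most $3\|\alpha\|$.* Give each $i\in[L]$ an independent uniform variable $U_i\in[0,1]$ and an independent fair sign. For $1\le j<N$, let $\eta_S$ be the sign attached to the member of $S$ with the $j$th smallest $U_i$.

Of the sets $S\subset T$, exactly $j$ use the $(j+1)$th member of $T$, and the others use the $j$th. The marginal is therefore $\frac14(\delta_j+\delta_{N-j}+\delta_0+\delta_N)$. Constant arrays give $\delta_0$ and $\delta_N$ at cost one. Hence $\frac12(\delta_j+\delta_{N-j})$ has cost at most three.

*Step 2: $\mathsf N\delta_h$ has cost $1+o(1)$.* Take a uniformly shifted grid of spacing $N^{-3/4}$. Let $g(S)$ be the last grid point below the $h$th smallest $U_i$, $i\in S$. With one fair sign $\xi$, set
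$$\eta_S=\xi\,(-1)^{\#\{i\in S:\ U_i\le g(S)\}}.$$
The marginal $\alpha$ of this array is even and has cost one.

The two middle order statistics of $T$ have expected gap $1/(N+1)$. So, with probability at least $1-N^{-1/4}$, all $S\subset T$ have the same $g(S)=g$. In that event, $\eta_{T\setminus i}$ takes one value when $U_i\le g$ and the opposite value otherwise. The number of $i\in T$ with $U_i\le g$ is $h-O_P(N^{1/4})$. Thus the number of plus signs under $\alpha$ is $h+O_P(N^{1/4})$.

A sum of independent Bernoulli variables with variance $\sigma^2$ is unimodal, with largest atom $O(1/\sigma)$. Hence $\|\mathsf N\delta_j-\mathsf N\delta_{j+1}\|=O(N^{-1/2})$ uniformly in $j$, and $\|\mathsf N\delta_h-\mathsf N\alpha\|=o(1)$. This difference is even, so Step 1 proves the claim.

*Step 3: Differentiating a binomial law.* Let $B_s$ be the law of $N$ independent signs, each positive with probability $s$. Generate them by comparing uniform variables with $s$. If the $h$th order statistic is $t\le s$, then $h$ signs are positive, and the others are independently positive with probability $a=(s-t)/(1-t)$.

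Let $\mathsf K_a^\pm$ be the channel that overwrites an entry by $\pm1$ with probability $a$. Combining this description with its mirror image, and removing the event counted twice, we obtain
$$B_s=\int_0^1\big(f_s(a)\,\mathsf K_a^+\delta_h+f_{1-s}(a)\,\mathsf K_a^-\delta_h\big)\,da-\binom Nh s^h(1-s)^h\,\delta_h, \tag{6}$$
where
$$f_s(a)=h\binom Nh(1-s)^{h+1}(s-a)_+^{h-1}(1-a)^{-N-1}.$$

Let a dot denote the derivative at $s=1/2$. The last term of (6) has derivative zero. For $h\ge2$ and $a<1/2$,
$$\dot f(a)=f_{1/2}(a)\Big(\frac{h-1}{1/2-a}-2(h+1)\Big)\ge-4f_{1/2}(a).$$
Moreover, $\int\dot f$ is the derivative of $P(\mathrm{Bin}(N,s)\ge h)$, which is $N\binom Nh2^{-N}=\mu_N$. Therefore $\int|\dot f|\le\mu_N+8$.

The channel $\mathsf N\mathsf K_a^\pm$ has conditional mean $\pm\rho a+\rho(1-a)\eta$. It equals $\mathsf N$ followed by the channel with conditional mean $\pm\rho a+(1-a)\eta$. By Step 2 and (6), the measure $\mathsf N\dot B=\rho\dot B$ has cost at most $(2\mu_N+16)(1+o(1))$. Its density with respect to the uniform law is $2\rho\sum_{S\subset T}\eta_S$.

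If $N$ is odd, carry out this construction with $(m+1,N+1,L+1)$, and keep the entries indexed by the sets $S\cup\{L+1\}$. This gives the same density at cost $2\mu_N(1+o(1))$.

Finally, put $H_S=y^S\eta_S$. The density becomes $2\rho\sum_{S\subset T}y^SH_S$, so (5) holds and $\epsilon=\rho$. Lemma 2 with $L\to\infty$ gives $b_2^R(n,2)\ge(\rho-o(1))/(2\mu_N)$. Let $\rho\uparrow1$. ∎

**Proof of Theorem 2(c).** Again only the lower bound is needed. Take $L=m^2$ and real entries. Fix $y$, and let $v=K^{-1/2}(y^S)_S$. Its restriction $v_T$ to the sets $S\subset T$ is a unit vector. We show that a Gaussian law can be differentiated in the direction $v$ at bounded cost.

*Step 1: Changing the variance along $v_T$, for all $T$ at once.* Let $1_V$ be the array with entries $I(V\subset S)$. Summing over pairs $R\subset V\subset[L]$ with $|R|=m-r$, define
$$W=\sum 1_V1_V^\top,\qquad \Delta=\sum(-1)^{|V\setminus R|}y^R\,1_V1_V^\top,\qquad \Sigma=I+W/K.$$
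Then $W\pm\Delta$ is positive semidefinite. The matrix $\Sigma$ does not depend on $y$, and its diagonal entries are at most $1+2^r$. Let
$$\Gamma=\mathcal N(0,\Sigma),\qquad \Gamma'=\tfrac12\mathcal N\big(0,\Sigma+\tfrac{\Delta}{2K}\big)+\tfrac12\mathcal N\big(0,\Sigma-\tfrac{\Delta}{2K}\big).$$

Summing over $V$ shows that $\Delta_{SS'}=y^{S\cap S'}$ if $|S\cap S'|=m-r$, and $\Delta_{SS'}=0$ otherwise. For $S,S'\subset T$, the first case means $S\cup S'=T$, and then $y^{S\cap S'}=y^Ty^Sy^{S'}$. The other pairs form a fraction at most $r^2/N$ of all pairs. In Frobenius norm,
$$\|\Delta_T/K-y^Tv_Tv_T^\top\|_F\le r/\sqrt N\le m^{-1/4}.$$

If $\Sigma_0,\Sigma_1\succeq I/2$, the Fisher information along the segment between them is at most $2\|\Sigma_1-\Sigma_0\|_F^2$. Hence $\|\mathcal N(0,\Sigma_1)-\mathcal N(0,\Sigma_0)\|\le\sqrt2\|\Sigma_1-\Sigma_0\|_F$.

Whatever the sign $y^T$, it follows that $\pi_T\Gamma'$ is within $m^{-1/4}$ of the equal mixture of $\mathcal N(0,\Sigma_T\pm v_Tv_T^\top/2)$. The characteristic function of this mixture is that of $\pi_T\Gamma$ multiplied by $\cosh(\langle t,v_T\rangle^2/4)$.

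*Step 2: Deconvolution.* Let $w$ be the real Schwartz function with Fourier transform $1/\cosh(t^2/4)$. Let $\omega_0$ and $\omega_1$ be the images of $w(s)\,ds$ and $-w'(s)\,ds$ under $s\mapsto sv$. Put $B=\Gamma'*\omega_0$. By Step 1,
$$\|\pi_T(\Gamma-B)\|\le\|w\|_1m^{-1/4}. \tag{7}$$
Let $\dot\Gamma$ be the derivative of $\mathcal N(sv,\Sigma)$ at $s=0$. Fourier transforms give $\dot\Gamma*\omega_0=\Gamma*\omega_1$. Since $\Sigma_T\succeq I$ and $|v_T|=1$, we have $\|\pi_T\dot\Gamma\|\le1$.

*Step 3: Removing the error.* With powers denoting convolution and $p=40r$,
$$\dot\Gamma*\Gamma^p=\omega_1*\Gamma'*\sum_{j=0}^{p-1}\Gamma^{p-j}*(\Gamma-B)^j+\dot\Gamma*(\Gamma-B)^p. \tag{8}$$
The first term on the right has norm at most $p\|w'\|_1(1+\|w\|_1)^p$. The second has mass zero. By (7) and Lemma 3, its marginals have cost at most
$$(2m^2)^{5r}\big(\|w\|_1m^{-1/4}\big)^{40r}=2^{5r}\|w\|_1^{40r}.$$
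So the marginals $\mathcal E_T^y$ of the left side of (8) have cost at most $C^r$, for a universal $C$.

That left side is the derivative of $\mathcal N(sv,(p+1)\Sigma)$ at zero. It is linear in $v$, and $\Sigma$ is free of $y$, so (5) holds. Also,
$$\int y^S\,\mathrm{sign}(H_S)\,d\mathcal E_S^y=\Big(\frac{2}{\pi(p+1)\Sigma_{SS}K}\Big)^{1/2}.$$
Lemma 2 completes the proof. ∎

**Proof of Theorem 3, lower bound.** It suffices to take $k=3$. Constants may depend on $r$. Let $L=m^2$, $J=\lceil C\log n\rceil$ with $C$ large, and $\beta=2+2/J$. Put $V_d=\binom Nd2^d$, and let $d_0$ maximize $V_d\beta^{-d}$. Then $d_0/N\to1/2$, and
$$\lambda_d:=V_d/V_{d_0}\le\beta^{d-d_0}\quad\text{for all }d.$$

The entry $H_S$ is now a real vector indexed by the labelings of $S$. A *signed word* is a pair $(\xi,w)$, where $\xi=\pm1$ and $w$ is a labeling of $[L]$. *Showing* it to $S$ adds $\xi$ to coordinate $w|_S$ of $H_S$. Write $d_U$ for the Hamming distance between $w$ and $y$ on $U$.

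Let $D_{d,T}^\xi$ be the law of the array obtained by showing $(\xi,w)$ to all $S\subset T$, with $w$ uniform subject to $d_T=d$. The measures $D_{d,T}=\frac12(D_{d,T}^+-D_{d,T}^-)$ form a local family $D_d$ of mass zero.

*Step 1: For $N/4\le d\le3N/4$, $D_d$ has cost $O(J^2)$.* By Vandermonde inversion, choose $\gamma_1,\dots,\gamma_{2r+1}$ with $\sum_z\gamma_zz^j=I(j=0)$ for $|j|\le r$.

For each $z$, obtain $w$ from $y$ by changing each label independently, with probability $z/(1+z)$, to a uniformly chosen other label. Show $(\xi,w)$ to those $S$ with $d-r\le d_S\le d$. Let $\Lambda_z^\xi$ be the law of this array divided by $P(d_T=d)$, which does not depend on $T$.

If any $S\subset T$ is shown the word, then $|d_T-d|\le r$. If $d_T=d$, all of them are. For $|j|\le r$, the event $d_T=d+j$ has weight $z^j\binom N{d+j}/\binom Nd=O(1)$, and the conditional law of $w|_T$ is free of $z$.

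Let $\Lambda_{z,T}^\xi$ be $\pi_T\Lambda_z^\xi$ with its atom at zero removed. Its mass $a_z=O(1)$ is free of $T$ and $\xi$, and
$$\sum_z\gamma_z\Lambda_{z,T}^\xi=D_{d,T}^\xi.$$

Markov's inequality states that $|g'(0)|\le2J^2\max_{[0,1]}|g|$ for polynomials $g$ of degree at most $J$. By the Hahn–Banach theorem, there is a signed measure $\omega$ on $[0,1]$ with $\|\omega\|\le2J^2$ and $\int t^j\,d\omega=I(j=1)$ for $0\le j\le J$.

Let $Q_t$ be the compound Poisson law with intensity $t\Lambda_z^\xi$. Then $e^{ta_z}\pi_TQ_t=\sum_jt^j(\Lambda_{z,T}^\xi)^{*j}/j!$. Thus $\int e^{ta_z}Q_t\,d\omega(t)$ has norm $O(J^2)$. Its marginal differs from $\Lambda_{z,T}^\xi$ by at most $2J^2\sum_{j>J}a_z^j/j!$, which is smaller than any power of $1/n$. Combine these measures with weights $\xi\gamma_z/2$, and apply Lemma 3 to the remainder, which has mass zero.

*Step 2: The family.* Let $\Pi$ be a Poisson process of signed words, with uniform intensity of total mass $3^N/V_{d_0}$. Let $\Gamma$ be the law of the array obtained by showing all of them to every $S$. Define
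$$\kappa(d)=(-\tfrac12)^{d-d_0}\binom{d-d_0}r,\qquad \mathcal E_T^y=\sum_d\kappa(d)\lambda_d\;\pi_T\Gamma*D_{d,T},$$
where the binomial coefficient is a polynomial in $d$. (For $r=1$, the form of $\kappa$ is suggested by the map $x\mapsto x\log|x|$ of Kalton and Peck (1979).)

The expected number of words of $\Pi$ with $d_T=d$ is $\lambda_d$. By the Mecke formula, $\lambda_d\,\pi_T\Gamma*D_{d,T}$ is the image of the law of $\Pi$ weighted by $\sum_\Pi\xi I(d_T=d)$. Its norm is therefore at most $\min(\lambda_d,\lambda_d^{1/2})$.

By Step 1, the terms with $N/4\le d\le d_0+J$ have total cost at most
$$O(J^2)\sum_{j\le J}(1+1/J)^j\Big|\binom jr\Big|=O(J^{r+3}).$$
The terms with $d<N/4$ have total norm $O(N^{r+1}(1+1/J)^{-N/5})$. Those with $d>d_0+J$ have total norm at most $\sum_{j>J}(\sqrt\beta/2)^j\binom jr=O((4/5)^J)$. For large $C$, Lemma 3 bounds the cost of both groups by $O(1)$. Hence $\mathcal E^y$ has cost $O(J^{r+3})$.

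*Step 3: The prediction.* The measure $\mathcal E_T^y$ is the image of the law of $\Pi$, which is free of $y$, weighted by $F_T=\sum_\Pi\xi\kappa(d_T)$.

For any polynomial $g$, summing $(-\frac12)^dg(d)$ over one label gives $(-\frac12)^{d}(g(d)-g(d+1))$, where $d$ is now the distance on the remaining coordinates. Summing over $r+1$ labels therefore annihilates $F_T$, which proves (5). Averaging over the labels in $T\setminus S$ gives $(-\frac13)^rF_S$, where
$$F_S=\sum_\Pi\xi(-\tfrac12)^{d_S-d_0}.$$
This is a function of $H_S$ and $y|_S$, and it sums to zero over each label.

Let $\psi_{S,i}$ be a value of $y_i$ that maximizes $F_S$. The largest of three numbers with sum zero is at least a quarter of the sum of their absolute values. So $\epsilon\ge3^{-r}E|F_S|/4$.

With probability $1-e^{-1}$, some word has $d_T=d_0$, and hence a coefficient of modulus at least one in $F_S$. The signs $\xi$ are independent and fair, so $E|F_S|\ge1-e^{-1}$. Since $r+3=u+2$, Lemma 2 gives the lower bound. ∎

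**Proof of Theorem 3, upper bound.** We use a second-moment argument of the kind used for secret sharing by Bogdanov, Guo and Komargodski (2020). By Lemma 1, it suffices to bound half the average of $\|\nu_S\|$. Here $\nu$ has norm one and vanishing $n$-dimensional marginals, and $\nu_S$ is its marginal on an $m$-subset $S\subset[N]$.

Let $s=\min(m,\lfloor u/5\rfloor+1)$. Choose $m-s$ members of $S$ first, and slice $\nu$ according to their labels. Each slice lives on $s+r$ coordinates and has vanishing $(s-1)$-dimensional marginals. The norms of the slices sum to one, so it suffices to treat a slice $\nu'$ of norm one.

Let $a(y,y')$ count the agreements between $y$ and $y'$, and let $(a)_s$ be the falling factorial. Averaging over $s$-subsets $S'$ and applying the Cauchy–Schwarz inequality,
$$\big(\mathrm{ave}\,\|\nu'_{S'}\|\big)^2\le3^s\sum_{y,y'}\nu'(y)\nu'(y')\frac{(a(y,y'))_s}{(s+r)_s}.$$
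The double sum annihilates polynomials in $a$ of degree below $s$. We may therefore replace $(a)_s$ by the monic Chebyshev polynomial of degree $s$ on $[0,s+r]$, whose modulus is at most $2((s+r)/4)^s$.

Since $(s+r)_s\ge u^s$ and $s+r\le6u/5$, the right side is at most $2(0.9)^s$. Finally, $s\ge\min(n,u)/5$, so $b_3^F(n,u)\le(0.9)^{s/2}\le e^{-\min(n,u)/100}$. ∎
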